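# On the maxbias of depth-based fuzzy trimmed means and a barrier for depths of finite order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Trimming by depth is a fast alternative to impartial trimming for fuzzy number-valued data. In Sinova's simulations with the $D_\theta$-depth, the two methods have similar maxbias except at 49% contamination. We show that no choice of kernel closes the gap near 50%. Consider any depth that ranks points by the expectation of a kernel of finitely many observations, with no invariance, continuity or growth assumption, and any fixed trimming proportion. For contamination proportions $\varepsilon$ near $1/2$, the worst ratio of the maxbias to the diameter of the model is at least $c/(1-2\varepsilon)$, where $c>0$ depends on the depth and the trimming proportion. When at least half of the data are trimmed, the $D_\theta$-depth attains this rate, and we find the exact leading term of its maxbias at every nondegenerate integrable model. For impartial trimming of half of the data, the ratio is only $O((1-2\varepsilon)^{-1/2})$. Finally, translation invariant depths that have a bounded kernel or are of Tukey type give trimmed means that break down before $\varepsilon=1/2$ at some finitely supported model.

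*Keywords:* Fuzzy numbers, Depth-based trimmed mean, $D_\theta$-depth, Maxbias, Breakdown point

## 1. Introduction

Two kinds of trimmed mean are available for fuzzy number-valued data. The empirical fuzzy trimmed mean of Colubi and González-Rodríguez [1] uses impartial trimming (see Gordaliza [2] and Cuesta-Albertos and Fraiman [3]), which searches for the subsample of least variance. Depth-based trimmed means, in the spirit of Fraiman and Muniz [4], average the deepest observations and need no such search.

Sinova [5] adapted the second kind to fuzzy numbers and compared the two through an empirical approximation of the maxbias (see also [6]). Functional depths performed poorly. The new $D_\theta$-depth, which ranks points by their mean distance to the data, kept up with impartial trimming except at the largest contamination proportion considered, $.49$. Further depths for fuzzy data have been proposed in [7, 8, 9]. It is therefore natural to ask what causes this exception, and which depths could avoid it.

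The robustness results known to us concern particular depths. Donoho and Gasko [10] treated halfspace depth trimming, and Zuo [11] obtained a high breakdown point by trimming with the projection depth. Dang and Serfling [12] computed masking breakdown points for several depths, and Zuo [13] studied $L^p$-depths. For general depths, Cholaquidis *et al.* [14] proved limit theorems. The rate at which a maxbias curve explodes was studied by Berrendero *et al.* [15], and the rate $(1-2\varepsilon)^{-1/2}$ is known to be attainable under a variance bound [16, 17].

We prove lower bounds for whole classes of depths. Zuo and Serfling [18] distinguished four constructions: expectations of bounded kernels (Type A), reciprocals of one plus the expectation of an unbounded kernel (Type B), general outlyingness measures (Type C), and infima of probabilities of sets (Type D). Types A and B have *finite order* in the sense of Definition 3.3.

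Let $RB(\varepsilon)$ be the worst ratio of the maxbias to the diameter of the model. For trimming proportion $1/2$, the results are as follows.

| Trimming rule | $RB(\varepsilon)$ for $\varepsilon<1/2$ | Result |
|---|---|---|
| any Type D depth | infinite for $\varepsilon>1/4$ | Theorem 6.2 |
| any Type A depth | infinite for $\varepsilon$ near $1/2$ | Theorem 6.1 |
| any depth of finite order | at least $c/(1-2\varepsilon)$ near $1/2$, with $c>0$ depending on the depth | Theorem 5.1 |
| $D_\theta$-depth | at most $2/(1-2\varepsilon)$ | Proposition 4.1 |
| impartial trimming | at most $5/\sqrt{1-2\varepsilon}$ | Proposition 4.1 |
| median distance (Type C) | at most $2$ | Proposition 4.1 |

The third line is the main theorem. The last three lines follow from known arguments and serve as benchmarks. Thus, in terms of $RB$, the $D_\theta$-depth has the best explosion rate among all depths of Types A, B and D, and none of these depths matches impartial trimming. The lower bounds are worst-case statements, proved with finitely supported models on a line. They therefore also apply to multivariate and functional depths.

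Section 2 fixes the notation for fuzzy numbers, and Section 3 defines the estimators and the classes of depths. Section 4 gives the upper bounds and the exact asymptotics for the $D_\theta$-depth. The main theorem is proved in Section 5. Section 6 deals with fixed models and breakdown, and Section 7 closes with some remarks.

## 2. Preliminaries on the space of fuzzy numbers

**Definition 2.1.** *A **fuzzy number** is a map $\widetilde U:\mathbb R\to[0,1]$ whose levels $\widetilde U_\alpha=\{t:\widetilde U(t)\ge\alpha\}$, $0<\alpha\le1$, are nonempty compact intervals. We write $\mathbb F=\mathcal F_c^2(\mathbb R)$ for the set of those whose mid-points $\operatorname{mid}\widetilde U_\alpha$ and radii $\operatorname{spr}\widetilde U_\alpha$ are square integrable in $\alpha$. For a fixed $\theta>0$,*
$$D_\theta(\widetilde U,\widetilde V)^2=\int_0^1\Big[(\operatorname{mid}\widetilde U_\alpha-\operatorname{mid}\widetilde V_\alpha)^2+\theta(\operatorname{spr}\widetilde U_\alpha-\operatorname{spr}\widetilde V_\alpha)^2\Big]d\alpha .$$

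Support functions identify $(\mathbb F,D_\theta)$ isometrically with a closed convex cone of a separable Hilbert space (see [5, Sections 2 and 5.2]). The identification respects fuzzy sums and products by nonnegative scalars, and turns Aumann-type means into Bochner integrals. We write $x,y,\dots$ for fuzzy numbers, $\|x-y\|$ for $D_\theta(x,y)$, and $\langle\cdot,\cdot\rangle$ for the inner product.

The point mass at $x$ is $\delta_x$, and $\operatorname{diam}F$ is the diameter of the support of a distribution $F$. Distributions are assumed to have a finite first moment.

A real number $t$ is identified with the indicator function of $\{t\}$. Distances and means of such crisp numbers are the usual ones. Sections 5 and 6 use only this line, which could be replaced by the translates $\widetilde U+t$ of any fixed fuzzy number.

## 3. Depth-based fuzzy trimmed means and their maxbias

By a *depth* we mean any assignment of a real Borel function $D=D(\cdot\,;P)$ to distributions $P$, defined at least for all finitely supported $P$. No axioms are imposed.

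**Definition 3.1.** *Let $\beta\in(0,1)$ and $\gamma=\sup\{t:P(D\ge t)\ge1-\beta\}$, so that $P(D>\gamma)\le1-\beta\le P(D\ge\gamma)$. Let $w$ equal $1$ on $\{D>\gamma\}$ and $0$ on $\{D<\gamma\}$. On $\{D=\gamma\}$, let it be a constant in $[0,1]$ such that $\int w\,dP=1-\beta$. The **depth-based trimmed mean** is*
$$T(P)=\frac1{1-\beta}\int w(x)\,x\,dP(x).$$
*Points with $D\ge\gamma$ are called **retained**. The **weight** of an atom $z$ is $w(z)P\{z\}/(1-\beta)$.*

For a sample of size $n$ without depth ties, and $n\beta$ an integer, this is the mean of the $n(1-\beta)$ deepest observations, as in [5].

**Lemma 3.1.** *Let $P$ be finitely supported.*

*(i) The weights depend only on the masses of the atoms and on their partition into the classes $\{D>\gamma\}$, $\{D=\gamma\}$ and $\{D<\gamma\}$.*

*(ii) If the atoms strictly deeper than an atom $z$ have total mass at most $q<1-\beta$, then $z$ has weight at least $P\{z\}\big(1-q/(1-\beta)\big)$.*

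*Proof.* On $\{D=\gamma\}$ we have $w=(1-\beta-P(D>\gamma))/P(D=\gamma)$, which gives (i). In (ii), $D(z)\ge\gamma$ because $P(D\ge\gamma)>q$. Hence either $w(z)=1$, or $D(z)=\gamma$ and $w(z)\ge1-\beta-q$. □

The lemma, and with it Sections 5 and 6, remains valid if all ties at $\gamma$ are kept in full and the weights are renormalized.

Throughout the paper $0<\varepsilon<1/2$, and
$$\tau=1-2\varepsilon .$$

**Definition 3.2.** *The **maxbias** of $T$ at the model $F$ is*
$$MB(\varepsilon,F)=\sup_G\big\|T((1-\varepsilon)F+\varepsilon G)-T(F)\big\| .$$
*The **relative maxbias** $RB(\varepsilon)$ is the least $b\in[0,\infty)$ such that $MB(\varepsilon,F)\le b\operatorname{diam}F$ for all boundedly supported $F$. It is $\infty$ if there is no such $b$. Only distributions at which $T$ is defined are considered.*

If $T$ is scale equivariant, $RB$ describes the worst case over models of diameter at most one. A similar normalization by the diameter is used in distributed learning [19].

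**Definition 3.3.** *A depth has **order** $k\ge1$ if there is a function $h:\mathbb F^{k+1}\to\mathbb R$, its **kernel**, such that for all finitely supported $P$ and all $x,x'$,*
$$D(x;P)>D(x';P)\iff O(x;P)<O(x';P),\qquad O(x;P)=\int h(x;y_1,\dots,y_k)\,dP^k(y).$$
*A depth is of **Tukey type** if $D(x;P)=\inf\{P(B):x\in B\in\mathcal B\}$ for a fixed family $\mathcal B$ of Borel sets, with $\inf\emptyset=1$.*

We always take $h$ symmetric in $y_1,\dots,y_k$, which does not change $O$.

Depths of finite order include the simplicial, simplicial volume and $L^p$-depths (see [18]), the band depths [20], the naive and modified fuzzy simplicial depths [8], and the fuzzy $L^r$-type depths [9]. The spatial depth has order two, since it ranks points by the squared norm of an expected unit vector. All Type D depths, the fuzzy Tukey depth [7] and the random Tukey depth with given directions are of Tukey type.

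## 4. The $D_\theta$-depth-based trimmed mean and two competitors

The $D_\theta$-depth of [5] is $(1+O)^{-1}$ with $O(x;P)=\int\|x-y\|\,dP(y)$, so it has order one.

The *median distance depth* is $(1+O)^{-1}$ with $O(x;P)=\inf\{r:P\{y:\|x-y\|\le r\}\ge1/2\}$. This score appears, for instance, in Hsu and Sabato [21] (see also [22]).

The *impartial trimmed mean* with proportion $1/2$ is the mean of a probability measure $Q\le2P$ of least Fréchet variance [2, 3]. Any minimizer may be chosen.

Part (i) below uses the triangle inequality argument known for the spatial median [23]. Part (iii) uses an overlap argument as in [16, 17].

**Proposition 4.1.**

*(i) For the $D_\theta$-depth and $\beta\ge1/2$, $RB(\varepsilon)\le2/\tau$.*

*(ii) For the median distance depth and $\beta\ge1/2$, $RB(\varepsilon)\le2$.*

*(iii) For the impartial trimmed mean with proportion $1/2$, $MB(\varepsilon,F)\le5\sigma/\sqrt\tau$ if $F$ has Fréchet variance $\sigma^2$. Hence $RB(\varepsilon)\le5/\sqrt\tau$.*

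*Proof.* Let $P=(1-\varepsilon)F+\varepsilon G$, $X\sim F$, $\mu=EX$ and $\Delta=\operatorname{diam}F$. In (i) and (ii), every retained point $y$ is at least as deep as some $x\in\operatorname{supp}F$. Otherwise $P(D>\gamma)\ge1-\varepsilon>1-\beta$.

(i) Put $g(x)=E\|x-X\|$. By the triangle inequality, for all $x,y$,
$$O(y;P)-O(x;P)\ \ge\ \Psi_y(x):=(1-\varepsilon)\big(g(y)-g(x)\big)-\varepsilon\|y-x\|,\tag{1}$$
with equality if $G=\delta_y$. For $x\in\operatorname{supp}F$ we have $g(x)\le\Delta$ and $\|x-\mu\|\le\Delta$, while $g(y)\ge\|y-\mu\|$. Thus $\Psi_y(x)\ge\tau\|y-\mu\|-\Delta$. All retained points, and hence $T(P)$, lie within $\Delta/\tau$ of $\mu$. Finally, $\|T(F)-\mu\|\le\Delta$.

(ii) Points of $\operatorname{supp}F$ have $O\le\Delta$, so every retained $y$ does too. A ball of $P$-mass at least $1/2$ meets $\operatorname{supp}F$. Hence $y$ is within $\Delta$ of $\operatorname{supp}F$ and within $2\Delta$ of $T(F)$.

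(iii) Since $F\le2P$, a minimizer $Q=2wP$, with $0\le w\le1$, has variance at most $\sigma^2$. The measure $Q_1=2(1-\varepsilon)wF$ has mass at least $\tau$ and satisfies $Q_1\le Q$ and $Q_1\le2F$. By Jensen's inequality, the barycentre of $Q_1$ is within $\sigma/\sqrt\tau$ of the mean of $Q$ and within $\sqrt2\,\sigma/\sqrt\tau$ of $\mu$. The same applies when $G=F$, and $2(1+\sqrt2)<5$. Lastly, $\sigma\le\Delta$. □

The next result shows that the rate in (i) occurs at every nondegenerate model, and gives its constant. For $u\in\mathbb F$ with $\|u\|=1$, let
$$\ell_u(x)=E\|x-X\|-\langle x-\mu,u\rangle\ \ge0 .$$

**Theorem 4.1.** *Let $1/2\le\beta<1$, and let $F$ be a nondegenerate distribution on $\mathbb F$ with finite first moment. The $D_\theta$-depth-based trimmed mean satisfies*
$$\lim_{\varepsilon\uparrow1/2}(1-2\varepsilon)\,MB(\varepsilon,F)=c_\beta(F):=\sup_{u\in\mathbb F,\ \|u\|=1}\ \sup_{t>0}\ \frac t2\Big(1-\frac{F(\ell_u\le t)}{2(1-\beta)}\Big),$$
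*and $0<c_\beta(F)<\infty$. The limit is unchanged if only point-mass contaminations are allowed.*

*Proof.* Since $2(1-\beta)\le1$, Markov's inequality gives
$$c_\beta(F)\le\tfrac12\sup_uE\ell_u(X)=\tfrac12Eg(X)<\infty .$$
If $\ell_u(x)=0$ for some $x$, then $x-X$ is almost surely a multiple of $u$. The cone $\mathbb F$ contains two linearly independent unit vectors, and a nondegenerate $F$ cannot lie on lines parallel to both. So $\ell_u>0$ everywhere for some $u$, and a small $t$ gives $c_\beta(F)>0$.

Put $m=E\|X\|$ and $e_R(x)=\min\{2\|x\|,\|x\|^2/(2R)\}$. For $y=Ru$ with $R>0$,
$$0\le\|y-x\|-R+\langle x,u\rangle\le e_R(x).$$
Substituting in the definition of $\Psi_y$ gives
$$\big|\Psi_y(x)-\tau R+\tfrac12\ell_u(x)\big|\le\tau(\|x\|+m)+e_R(x)+Ee_R(X).\tag{2}$$
The right side does not depend on $u$. For each $x$, it tends to $0$ as $\tau\to0$ and $R\to\infty$. The triangle inequality also gives
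$$\Psi_y(x)\ge\tau R-\|x\|-2m.\tag{3}$$

Let $a=\varepsilon\int w\,dG$ be the retained mass of the contamination. The contribution of $(1-\varepsilon)F$ to $T(P)$ has norm at most $m/(1-\beta)$.

*Lower bound.* Fix $u$ and $t$, and take $R=t/(2\tau)$, $y=Ru$ and $G=\delta_y$. If $w(y)<1$, every retained point is at least as deep as $y$. The equality case of (1) therefore gives
$$a\ge\min\{\varepsilon,\ 1-\beta-(1-\varepsilon)F(\Psi_y\ge0)\}.$$
By (2), $\limsup F(\Psi_y\ge0)\le F(\ell_u\le t)$, so $\liminf a\ge1-\beta-F(\ell_u\le t)/2$. Moreover, $\|T(P)\|\ge(aR-m)/(1-\beta)$. Taking the supremum over $u$ and $t$ yields $\liminf\tau MB(\varepsilon,F)\ge c_\beta(F)$.

*Upper bound.* Take any $\varepsilon_n\uparrow1/2$ and any $G_n$, with corresponding $\tau_n$, $P_n$ and $a_n$. The retained set is bounded, because $O(y;P_n)\to\infty$ as $\|y\|\to\infty$. Choose a retained point $y_n=R_nu_n$ whose norm is within $1$ of the supremum of the norm on that set. By (1), $w=1$ on $\{\Psi_{y_n}>0\}$. Hence
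$$a_n\le1-\beta-\tfrac12F(\Psi_{y_n}>0),\qquad \tau_n\|T(P_n)-T(F)\|\le\frac{\tau_nR_na_n}{1-\beta}+o(1).$$
Passing to a subsequence, assume $2\tau_nR_n\to t\in[0,\infty]$.

If $t=0$, the last bound tends to $0$. If $t=\infty$, then (3) gives $a_n\le\frac12F\{x:\|x\|\ge\tau_nR_n-2m\}$, and the bound tends to $0$ by integrability.

If $0<t<\infty$, then $R_n\to\infty$. For every $t'\in(0,t)$, (2) gives $F(\Psi_{y_n}>0)\ge F(\ell_{u_n}\le t')-o(1)$. The bound is then at most $(t/t')c_\beta(F)+o(1)$, and we let $t'\uparrow t$. □

For $\beta=1/2$, the constant is $\frac12\sup_{u,t}tF(\ell_u>t)$. So, at every nondegenerate model with finite variance, the maxbias explodes strictly faster than that of impartial trimming.

Although asymptotic, the formula also suggests why the simulations in [5] showed the difference at only one proportion. The nonzero point contaminations used there have $R\ge100$. At $R=100$, the parameter $t=2\tau R$ equals $4$ for $\varepsilon=.49$, but exceeds $23$ for all the other proportions in the grid.

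## 5. A lower bound for every depth of finite order

One might hope to improve the rate by using another metric, a transformation of the distance, or a kernel involving several observations. The main theorem excludes all these possibilities.

For $k\ge1$ and $\beta\in(0,1)$, put
$$\rho=\frac{1-\beta}{8k},\qquad\tau_0=\frac{1-\beta}8,\qquad C=2k\Big(\frac2\rho\Big)^k,\qquad K=18^{k+3}.$$

**Theorem 5.1.** *Let $T$ be the trimmed mean with proportion $\beta\in(0,1)$ based on a depth of order $k$, with an arbitrary kernel. Then*
$$\liminf_{\varepsilon\uparrow1/2}\ (1-2\varepsilon)\,RB(\varepsilon)>0 .\tag{4}$$
*Moreover, the following bound, which does not depend on the kernel, holds for all $0<\varepsilon<1/2$:*
$$RB(\varepsilon)\ge\frac{(1-2\varepsilon)^{-1/k}}{2CK}-2 .\tag{5}$$

The proof rests on the following observation. When the majority of the mass passes from a cluster to a remote point, a robust ranking must reverse their order. The difference of their scores is a polynomial in the masses, so it must be small when the masses are balanced. Finite differences turn this into a bound for the variation of the kernel at one scale in terms of its variation at a larger scale. If $RB$ were too small, that variation would grow superlinearly over arbitrarily many scales. This is impossible near a point where the kernel is steepest.

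### 5.1. Cells and switches

Fix $\eta\in[0,1)$ and a probability measure $W$ on $\mathbb Z$ with at most $k+1$ atoms. We call $(\eta,W)$ the *background*. It is needed because the kernel may be steep near a point only when its other arguments are far from that point.

For a finitely supported signed measure $\nu$ on $\mathbb Z$, let $\hat\nu=(1-\eta)\nu+\eta\,\nu(\mathbb Z)W$. Define the symmetric multilinear forms
$$\Gamma_{x,x'}(\nu_1,\dots,\nu_k)=\int\big[h(x;y)-h(x';y)\big]\,d\hat\nu_1(y_1)\cdots d\hat\nu_k(y_k).$$
Then $\Gamma_{x,x'}=\Gamma_{x,z}-\Gamma_{x',z}$. For a probability measure $Q$,
$$\Gamma_{x,x'}[Q]:=\Gamma_{x,x'}(Q,\dots,Q)=O(x;\hat Q)-O(x';\hat Q).$$

For $0\le j\le k$, a *$j$-cell* in $I\subset\mathbb Z$ is a tuple $\mathbf c=(x,x';y_1,\dots,y_k;y'_1,\dots,y'_j)$ of points of $I$. Its value is
$$\Gamma(\mathbf c)=\Gamma_{x,x'}\big(\delta_{y_1}-\delta_{y_1'},\dots,\delta_{y_j}-\delta_{y_j'},\delta_{y_{j+1}},\dots,\delta_{y_k}\big).$$
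These mixed differences play a role similar to that of Hoeffding's projections [24].

Let $v_j(I)$ be the supremum of $|\Gamma(\mathbf c)|$ over the $j$-cells in $I$, and let $v_{k+1}(I)=0$. Clearly $v_{j+1}\le2v_j$. By multilinearity,
$$\big|\Gamma_{x,x'}(Q_1-Q_1',\dots,Q_j-Q_j',Q_{j+1},\dots,Q_k)\big|\le v_j(I)\tag{6}$$
for $x,x'\in I$ and finitely supported probability measures $Q_i,Q_i'$ on $I$.

The *test models* of a $j$-cell are
$$F_{b,S}=(1-2j\rho)\,\delta_b+2\rho\sum_{i\in S}\delta_{y_i}+2\rho\sum_{i\in\{1,\dots,j\}\setminus S}\delta_{y_i'},\qquad b\in\{x,x'\},\quad S\subset\{1,\dots,j\}.$$
There are at most $2^{k+1}$ of them, each with at most $k+1$ atoms. For $z\in\mathbb Z$, put
$$Q^t_{b,S}=(\tfrac12+t)F_{b,S}+(\tfrac12-t)\delta_z .$$

**Definition 5.1.** *Let $0<\tau\le\tau_0$. An integer $z$ is a **$\tau$-switch** for the cell $\mathbf c$ if*
$$\Gamma_{b,z}[Q^{\tau}_{b,S}]<0<\Gamma_{b,z}[Q^{-\tau}_{b,S}]\qquad\text{for all }b\text{ and }S.$$

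**Lemma 5.1.** *If $z$ is a $\tau$-switch for the $j$-cell $\mathbf c$, and $J$ contains $z$ and the points of $\mathbf c$, then*
$$|\Gamma(\mathbf c)|\le C\big(\tau\,v_1(J)+v_{j+1}(J)\big).$$

*Proof.* The polynomial $t\mapsto\Gamma_{b,z}[Q^t_{b,S}]$ has a zero in $[-\tau,\tau]$. Its derivative is
$$k\,\Gamma_{b,z}(F_{b,S}-\delta_z,Q^t_{b,S},\dots,Q^t_{b,S}),$$
which by (6) is at most $kv_1(J)$ in absolute value on that interval. Hence
$$\big|\Gamma_{b,z}[Q^0_{b,S}]\big|\le k\tau\,v_1(J).\tag{7}$$

Fix $b$. Put $\nu_i=\delta_{y_i}-\delta_{y_i'}$ and $Q(u)=Q^0_{b,\emptyset}+\rho\sum_{i\le j}u_i\nu_i$ for $u\in[0,1]^j$. These are probability measures on $J$, and the vertices of the cube give the measures $Q^0_{b,S}$. Applying the fundamental theorem of calculus in each variable,
$$\sum_S(-1)^{j-|S|}\,\Gamma_{b,z}[Q^0_{b,S}]=\frac{k!\,\rho^j}{(k-j)!}\int_{[0,1]^j}\Gamma_{b,z}\big(\nu_1,\dots,\nu_j,Q(u),\dots,Q(u)\big)\,du .$$
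For $j=0$, both sides are read as $\Gamma_{b,z}[Q^0_{b,\emptyset}]$.

By (7), the integral is at most $(2/\rho)^jk\tau v_1(J)$ in absolute value. Replace the last $k-j$ arguments of the integrand, one at a time, by $\delta_{y_{j+1}},\dots,\delta_{y_k}$. By (6) and symmetry, each replacement changes it by at most $v_{j+1}(J)$. Therefore
$$\big|\Gamma_{b,z}(\nu_1,\dots,\nu_j,\delta_{y_{j+1}},\dots,\delta_{y_k})\big|\le(2/\rho)^kk\tau\,v_1(J)+k\,v_{j+1}(J).$$
Now apply this for $b=x$ and $b=x'$, and use $\Gamma_{x,x'}=\Gamma_{x,z}-\Gamma_{x',z}$. □

A bounded bias does not directly force a remote point to be trimmed, because its effect on the mean could be cancelled by the background. The next lemma shows that this can happen for only a limited number of positions.

**Lemma 5.2.** *Let $\tau=1-2\varepsilon\le\tau_0$ and $\eta\le\tau/2$. Suppose that $MB(\varepsilon,F)\le M<\infty$ whenever $F$ is a test model of the cell $\mathbf c$ or a point mass at an integer. Then all but at most $K(M+1)$ integers are $\tau$-switches for $\mathbf c$.*

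*Proof.* Discard the points of $\mathbf c$ and the atoms of $W$, at most $3k+3$ integers in total. Fix $b$ and $S$, and put $P^\pm=\hat Q^{\pm\tau}_{b,S}$.

Under either measure, both $b$ and $z$ have mass at least $\frac{15}{16}\cdot\frac38\cdot\frac34>\frac14$. The other atoms have total mass at most $\eta+2k\rho\le(1-\beta)/2$. By Lemma 3.1(ii), if one of $b,z$ is at least as deep as the other, it has weight at least $1/8$.

Since $(1-\eta)(\frac12+\tau)\ge\frac12+\frac\tau2=1-\varepsilon$, the measure $P^+$ is an $\varepsilon$-contamination of $F_{b,S}$, and $P^-$ is an $\varepsilon$-contamination of $\delta_z$. Hence
$$|T(P^+)-T(F_{b,S})|\le M,\qquad|T(P^-)-z|\le M.\tag{8}$$

Each of $P^\pm$ has at most $2k+3$ atoms. Their masses, and the positions of those other than $z$, do not depend on $z$. By Lemma 3.1(i),
$$T(P^\pm)=\xi+\omega z,$$
where $\omega$ is the weight of $z$. For each sign, the pair $(\xi,\omega)$ belongs to a list of at most $3^{2k+3}$ pairs that does not depend on $z$.

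If $\Gamma_{b,z}[Q^\tau_{b,S}]\ge0$, then $z$ is at least as deep as $b$ under $P^+$, so $\omega\ge1/8$. For each such pair, the first inequality in (8) holds for at most $16M+1$ integers $z$.

If $\Gamma_{b,z}[Q^{-\tau}_{b,S}]\le0$, then $b$ is at least as deep as $z$ under $P^-$, so $1-\omega\ge1/8$. For each such pair, the second inequality in (8) holds for at most $16M+1$ integers $z$.

Summing over $b$, $S$, the two signs and the pairs, the number of integers that are not switches is at most
$$3k+3+2^{k+2}\,3^{2k+3}(16M+1)\le K(M+1).\qquad\square$$

### 5.2. Comparison across scales

**Proposition 5.1.** *Let $\tau_j=1-2\varepsilon_j\in(0,\tau_0]$ and $RB(\varepsilon_j)<\infty$ for $j=1,\dots,k$. Put $\lambda_j=K(\lceil RB(\varepsilon_j)\rceil+1)$ and $\Lambda_j=\lambda_1\cdots\lambda_j$. Then*
$$\kappa:=\sum_{j=1}^kC^j\,\tau_j\,\Lambda_j\ \ge\ 1 .$$

*Proof.* Assume that $\kappa<1$. Let $\eta=\frac12\min_j\tau_j$, and let $N\ge\lambda_1\Lambda_k$ be an integer.

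*Step 1. A steep point.* Let $H$ be the maximum of $|h(x;y)-h(x';y)|$ over all $x,x',y_1,\dots,y_k$ in $\{0,\dots,2N\}$. If $H$ were zero, the atoms of $(1-\varepsilon_1)\delta_0+\varepsilon_1\delta_1$ would be tied, and the trimmed mean would equal $\varepsilon_1$. This contradicts $MB(\varepsilon_1,\delta_0)=0$, so $H>0$.

By telescoping, there are adjacent integers $a,a'$ and integers $y_1,\dots,y_k$, all in $\{0,\dots,2N\}$, such that
$$|h(a;y)-h(a';y)|\ge\frac H{2N}.$$
Label the adjacent pair so that $a'$ is the one closer to $N$. Put $I_s=\{a+i(a'-a):0\le i\le s\}$. Then $I_s\subset\{0,\dots,2N\}$ for $s\le N$.

*Step 2. Choice of the background.* Let $e_0,\dots,e_k$ be the standard basis of $\mathbb R^{k+1}$. For a symmetric $k$-linear form $\Phi$ on this space, consider the maximum of $|\Phi(q,\dots,q)|$ over $q=(1-\eta)e_0+\eta p$, where $p$ ranges over the probability vectors.

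This maximum is a norm. Indeed, if it is zero, the homogeneous polynomial $\Phi(q,\dots,q)$ vanishes on a cone with nonempty interior, and so $\Phi=0$. By equivalence of norms in finite dimension, the maximum is at least $c_0|\Phi(e_1,\dots,e_k)|$, where $c_0>0$ depends only on $k$ and $\eta$.

Apply this with $y_0=a$ and
$$\Phi(e_{i_1},\dots,e_{i_k})=h(a;y_{i_1},\dots,y_{i_k})-h(a';y_{i_1},\dots,y_{i_k}).$$
For a maximizing $p$, take $W=\sum_{i=0}^kp_i\delta_{y_i}$. With the background $(\eta,W)$ we obtain $|\Gamma_{a,a'}(\delta_a,\dots,\delta_a)|\ge c_0H/(2N)$.

Write $V_j(s)=v_j(I_s)$. Since $W$ is supported in $\{0,\dots,2N\}$,
$$V_0(1)\ge\frac{c_0H}{2N},\qquad V_1(s)\le2V_0(s)\le2H\quad(s\le N).\tag{9}$$

*Step 3. Recursion.* Let $s\ge1$ be an integer and $1\le i\le k$. Every cell in $I_s$ satisfies the hypothesis of Lemma 5.2 with $\varepsilon=\varepsilon_i$ and $M=RB(\varepsilon_i)s$. The set $I_{\lambda_is}$ has more than $K(M+1)$ elements, so it contains a $\tau_i$-switch for that cell. By Lemma 5.1,
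$$V_j(s)\le C\big(\tau_iV_1(\lambda_is)+V_{j+1}(\lambda_is)\big),\qquad0\le j\le k.\tag{10}$$

Taking $j=0$ and $i=1$ gives $V_0(1)\le2CV_1(\lambda_1)$. Taking successively $i=j=1,2,\dots,k$, and using $V_{k+1}=0$, gives
$$V_1(s)\le\sum_{j=1}^kC^j\tau_j\,V_1(\Lambda_js).$$
Thus $f(s)=V_1(s)/s$ satisfies $f(s)\le\kappa\max_jf(\Lambda_js)$.

*Step 4. Iteration.* Start at $s_0=\lambda_1$. While $s_r\le N/\Lambda_k$, choose $s_{r+1}\in\{\Lambda_1s_r,\dots,\Lambda_ks_r\}$ with $f(s_r)\le\kappa f(s_{r+1})$. The process stops at some $s_n\in(N/\Lambda_k,N]$. Since $s_n\le\lambda_1\Lambda_k^n$, we have $n\to\infty$ as $N\to\infty$. By (9),
$$\frac{c_0H}{4C\lambda_1N}\le f(s_0)\le\kappa^nf(s_n)\le\kappa^n\,\frac{2H\Lambda_k}N .$$
Hence $\kappa^n\ge c_0/(8C\lambda_1\Lambda_k)$. The right side is positive and does not depend on $N$, which contradicts $\kappa<1$. □

*Proof of Theorem 5.1.* Write $\lambda(\tau)=K(\lceil RB(\varepsilon)\rceil+1)$. If (4) fails, then $\tau\lambda(\tau)$ takes arbitrarily small values on $(0,\tau_0]$. Set $\Lambda_0=1$. We can then choose $\tau_1,\tau_2,\dots,\tau_k$, in this order, so that
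$$C^j\Lambda_{j-1}\,\tau_j\lambda(\tau_j)<\frac1k,\qquad j=1,\dots,k.$$
This gives $\kappa<1$, contradicting Proposition 5.1.

In (5), the right side is negative if $\tau>\tau_0$, so assume $\tau\le\tau_0$ and $RB(\varepsilon)<\infty$. Taking all $\tau_j=\tau$ in Proposition 5.1 gives $1\le k\tau(C\lambda(\tau))^k$. Since $k^{1/k}\le2$ and $\lambda(\tau)\le K(RB(\varepsilon)+2)$, inequality (5) follows. □

At this level of generality, the worst case over models cannot be replaced by a single bounded model. For real-valued data and $\beta\ge1/2$, the kernel $|x^3-y^3|$ gives $MB(\varepsilon,F)=O(\tau^{-1/3})$ at each boundedly supported $F$. This follows by applying the proof of Proposition 4.1(i) to the cubes of the observations.

## 6. Fixed models and breakdown

Under translation invariance and a growth condition on the kernel, a single model is enough. To cover noninvariant depths at the same time, put
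$$\overline{MB}(\varepsilon,F)=\sup_{t\in\mathbb R}MB(\varepsilon,F+t),$$
where $F+t$ is the translate of $F$ by $t$. If the depth ranking is translation invariant, then $\overline{MB}=MB$. For any depth and any boundedly supported $F$, $\overline{MB}(\varepsilon,F)=\infty$ implies $RB(\varepsilon)=\infty$.

**Theorem 6.1.** *Let $\beta\in(0,1)$. Consider a depth of order $k$ whose kernel satisfies, for some $L<\infty$ and $p\ge0$ and all integer arguments,*
$$|h(x;y)-h(x';y)|\le L\big(1+\operatorname{diam}\{x,x',y_1,\dots,y_k\}\big)^p .$$

*(i) Suppose $p=0$, as is the case for every Type A depth. If $1-2\varepsilon<1/(kC^k)$, there is a model $F$ with at most $k+1$ atoms such that $\overline{MB}(\varepsilon,F)=\infty$.*

*(ii) Suppose $p>0$. There is a model $F$ with at most $k+1$ atoms such that*
$$\limsup_{\varepsilon\uparrow1/2}\,(1-2\varepsilon)^{1/p}\,\overline{MB}(\varepsilon,F)>0 .$$

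*Proof.* Take $\eta=0$ and write $v_j=v_j(\mathbb Z)$. If $v_0=0$, all integers are tied under every finitely supported distribution on $\mathbb Z$. Then $T$ is the ordinary mean of these distributions, so $MB(\varepsilon,\delta_0)=\infty$ for every $\varepsilon$ and both conclusions hold. It therefore suffices to show that the failure of either conclusion implies $v_0=0$.

(i) Note that $\tau<1/(kC^k)\le\tau_0$. If the conclusion fails, every cell has a $\tau$-switch by Lemma 5.2. The numbers $v_j$ are finite, and Lemma 5.1 gives $v_j\le C(\tau v_1+v_{j+1})$ for $0\le j\le k$. Hence $v_1\le kC^k\tau v_1$, which forces $v_1=0$. Then $v_0\le2Cv_1=0$.

(ii) Suppose that the conclusion fails. Assume $v_{j+1}=0$, which is true for $j=k$, and fix a $j$-cell $\mathbf c$. It has finitely many test models, so Lemma 5.2 applies, for small $\tau$, with $M=o(\tau^{-1/p})$. Thus there is a $\tau$-switch $z_\tau$ with
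$$0\le z_\tau\le K(M+1)=o(\tau^{-1/p}).$$
Let $J_\tau$ consist of $z_\tau$ and the points of $\mathbf c$. Then $v_1(J_\tau)\le2L(1+\operatorname{diam}J_\tau)^p=o(1/\tau)$. Letting $\tau\to0$ in Lemma 5.1 gives $\Gamma(\mathbf c)=0$. So $v_j=0$, and downward induction gives $v_0=0$. □

In particular, for a translation invariant depth whose kernel grows at most linearly, there is one fixed model at which the maxbias is not $o(1/(1-2\varepsilon))$.

Depths of Tukey type are in general not polynomial in $P$, and they need a separate argument.

**Theorem 6.2.** *Let $\beta\in(0,1)$ and $\beta/2<\varepsilon<1/2$. For every depth of Tukey type, there is a finitely supported model $F$ such that $\overline{MB}(\varepsilon,F)=\infty$.*

*Proof.* Suppose that there is no such model. Choose $p$ with $\max\{0,\beta-\varepsilon\}<p<\varepsilon$, and put $q=1-\varepsilon-p\in(0,1-\beta)$. For integers $x$, $x'=x\pm1$ and $z\notin\{x,x'\}$, consider
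$$P=p\,\delta_x+q\,\delta_{x'}+\varepsilon\,\delta_z .$$
This is an $\varepsilon$-contamination of a translate of one of two fixed models. So $|T(P)-x|\le M$ for a constant $M$ that does not depend on $x$, $x'$ or $z$.

Suppose that some $B\in\mathcal B$ contains $x$ but neither $x'$ nor $z$. Then $D(x;P)\le p<\varepsilon\le D(z;P)$. By Lemma 3.1(ii), $z$ has weight at least $\omega=\varepsilon(1-q/(1-\beta))>0$. Consequently $\omega|z-x|-1\le M$, that is,
$$|z-x|\le r:=(M+1)/\omega .$$
A set $B\in\mathcal B$ that contains some but not all integers contains an integer $x$ and omits one of its neighbours. Hence the integers that it omits form a set of diameter at most $2r$.

Now let $F$ be uniform on $n>1/(1-\beta)$ integers that are more than $2r$ apart. Let $z$ be an integer more than $2r$ to the right of all of them, and put $P=(1-\varepsilon)F+\varepsilon\delta_z$. Any $B\in\mathcal B$ containing $z$ omits at most one atom of $P$.

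If no such $B$ omits an atom, then $D(z;P)=1$ and no atom is strictly deeper than $z$. Otherwise $D(z;P)=1-(1-\varepsilon)/n$, and some $B$ of this mass contains all atoms but one. In both cases, the mass strictly deeper than $z$ is at most $1/n<1-\beta$.

By Lemma 3.1(ii), the weight of $z$ stays bounded away from zero as $z\to\infty$. Thus $MB(\varepsilon,F)=\infty$, a contradiction. □

For real-valued data the threshold $\beta/2$ is sharp, since it is the breakdown point of halfspace depth trimming on the line.

## 7. Concluding remarks

The behaviour of the $D_\theta$-depth near 50% contamination is shared by every depth that averages a kernel over finitely many observations. In terms of the relative maxbias, no such depth yields a trimmed mean with an explosion rate slower than $1/(1-2\varepsilon)$. The $D_\theta$-depth attains this rate for $\beta\ge1/2$, whereas bounded kernels and depths of Tukey type give an infinite relative maxbias before $\varepsilon=1/2$. When very heavy contamination is a concern, one has to leave these classes, for example by replacing the mean distance with the median distance.

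The lower bounds concern a fixed trimming proportion and use discrete models. Their constants have not been optimized, and they say nothing about efficiency or light contamination. They do not cover depths outside the two classes of Definition 3.3, such as general integrals of univariate halfspace depths.

We leave open whether the exponent $1/k$ in (5) is optimal when the kernel is allowed to depend on $\varepsilon$, and whether the breakdown in Theorem 6.1(i) must also occur at atomless models.
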